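# THE COST OF ADAPTATION OVER CONVEX CLASSES IN QUANTUM GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Adaptive estimation of a linear functional under $\ell^r$ risk ($1\le r<\infty$) is studied in the quantum white noise model, with a real signal and a known thermal noise level $\tau\in[0,1]$. The classical white noise model is the outcome of one measurement in this model. For any finite collection of pairwise intersecting convex classes, the simultaneously attainable risks are characterized by a new modulus of continuity, up to a factor depending only on $r$ and the number of classes. The lower bound rests on a constrained risk inequality for polynomial curves, which remains effective for pure states. The upper bound uses weighted photon counting. For nested solid convex classes the factor does not depend on the number of classes; for general nested classes it must. For pointwise estimation over Besov balls, the classical penalty $\log n$ becomes $1+\log n/\log(1+1/\tau)$. On the other hand, attaining the parametric rate on the members of a Besov ball that vanish at the point costs the full logarithm, even when $\tau=0$.

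*Key words and phrases:* Adaptive estimation, Besov spaces, coherent states, constrained risk inequality, linear functional, modulus of continuity, oracle inequality, photon counting, quantum white noise.

## 1. Introduction

Gaussian white noise arises in optics as the output of an instrument. A light field carries a signal $f$, and homodyne detection returns $f$ plus white noise. The field can also be measured in many other ways. The experiment in which the statistician chooses the measurement is the quantum white noise model. Butucea, Guţă and Nussbaum (2018) showed that it is the local limit of large ensembles of pure quantum states, and obtained minimax rates for state estimation, quadratic functionals and testing.

In classical white noise the cost of adaptation is well understood. Lepski (1990) and Brown and Low (1996) showed that unknown smoothness costs a logarithmic factor when $f$ is estimated at a point. Cai (2003) determined this cost over Besov classes under $\ell^r$ risk, and showed that superefficiency at a single interior function already incurs a penalty. Cai and Low (2005) treated general linear functionals and convex classes through a between-class modulus of continuity.

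These lower bounds come from a two-point inequality: an event that is very rare under one parameter is still rare under a nearby one. For pure quantum states this is false. One state can be tested against another with no false alarms at all (Kennedy (1973), Helstrom (1976)). See Spedalieri and Braunstein (2014) for asymmetric testing of Gaussian states, and Tsang, Nair and Lu (2016) and Girotti, Godley and Guţă (2023) for related measurements in estimation. It is therefore natural to ask how much of the cost of adaptation belongs to the instrument, and how much no measurement can remove.

We answer this question, up to constants, for every linear functional and every finite collection of pairwise intersecting convex classes. The signal is real, the thermal noise level $\tau\in[0,1]$ is known, and the upper constant depends on $r$ and on the number of classes. The classical modulus uses the distance between a point $f$ of the class with the smaller target risk and a point $g$ of the other class. The new modulus adds up the squared distances from $g$ to successive dilations of the first class about $f$. The number of dilations is limited by the thermal noise. At $\tau=1$ only one term remains, and the modulus of Cai and Low (2005) is recovered.

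The lower bound needs a replacement for the two-point argument. We join $f$ to $g$ by a polynomial curve whose initial arc stays very close to the first class. Along the complexified curve, the logarithm of the probability of any event is subharmonic after an explicit correction. Rare events on the arc therefore cannot be too likely at $g$. For the upper bound, convex duality produces a set of modes and a weight for each photon counted in them. The same modulus appears in both arguments.

The theory gives the exact order of the cost in several pointwise problems. Over Besov balls, $\log n$ is replaced by $1+\log n/\log(1+1/\tau)$. Hence adaptation is free exactly when $\tau$ is polynomially small in $n$. Pure states do not, however, make adaptation free in general. If an estimator attains the parametric rate on the functions in a Besov ball that vanish at $t_0$, then it pays the full classical logarithm over the ball. We also show that adaptation over many nested classes can be much harder than adaptation over each pair of them.

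Section 2 describes the model. The characterization is stated in Section 3 and applied to Besov classes in Section 4. Section 5 contains the two inequalities on which the proofs rely, and Section 6 contains the proofs.

## 2. The Model and Besov Classes

Write $\|\cdot\|$ for Hilbert space norms. For $z\in\mathbb C^d$, define vectors in the symmetric Fock space over $\mathbb C^d$ by

$$\Psi(z)=\bigoplus_{l\ge0}\frac{z^{\otimes l}}{\sqrt{l!}},\qquad |z\rangle=e^{-\|z\|^2/2}\,\Psi(z).$$

The map $\Psi$ is holomorphic, and $|z\rangle$ is a unit vector, called a coherent state.

Let $f\in L^2[0,1]$ be real valued. The statistician chooses a subspace $V\subset L^2[0,1]$ of any finite dimension $d$, which we identify with $\mathbb R^d$. The state of the field on $V$ is

$$\rho_\theta=E\,|\theta+\xi\rangle\langle\theta+\xi|,\qquad \theta=\sqrt n\,P_Vf. \tag{1}$$

Here $P_V$ is the orthogonal projection, and the real and imaginary parts of the coordinates of $\xi$ are independent $N(0,\tau/2)$ variables. The number $\tau\in[0,1]$ is known and may depend on $n$. The state is pure when $\tau=0$. Put

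$$\kappa=\log(1+1/\tau)\in[\log2,\ \infty].$$

This is the inverse temperature in natural units.

An estimator $\hat T$ is a choice of $V$ together with a positive operator valued measure $\Pi$ on the real line. Its distribution is $P_f(\hat T\in B)=\operatorname{tr}\rho_\theta\Pi(B)$. This definition includes sequential, randomized and entangled measurements. When $\tau=0$, our lower bounds and their proofs also apply with $V=L^2[0,1]$.

The upper bounds use three standard operations; see Helstrom (1976) and Leonhardt (1997).

(a) *Splitting.* Mixing the field with $N-1$ signal-free fields of the same temperature gives $N$ independent copies of (1), with $n/N$ in place of $n$.

(b) *Homodyne detection.* This returns $Y\sim N(\theta,\frac{1+2\tau}{4}I)$. It is the classical white noise model on $V$, with noise level of order $n^{-1/2}$.

(c) *Counting.* One may shift $\theta$ by a known vector and then count photons in any orthonormal basis of $V$. Given $\xi$, the counts $N_i$ are independent Poisson variables with means $|\theta_i+\xi_i|^2$. They are therefore independent, and

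$$E(1+\lambda)^{N_i}=\frac1{1-\tau\lambda}\exp\Big(\frac{\lambda\theta_i^2}{1-\tau\lambda}\Big),\qquad \lambda>-1,\ \ \tau\lambda<1. \tag{2}$$

Let $T$ be a linear functional, not necessarily continuous, on a linear space containing the classes under study. For fixed $1\le r<\infty$ set

$$R(\hat T,F)=\sup_{f\in F}\big(E_f|\hat T-Tf|^r\big)^{1/r}.$$

For the applications, fix a compactly supported orthonormal wavelet basis $\{\psi_{jl}\}$ of $L^2[0,1]$ (Cohen, Daubechies and Vial (1993)), with the scaling functions counted as the lowest level. Assume that it has $\alpha_0$ continuous derivatives and $\alpha_0$ vanishing moments. Throughout, $1\le p,q\le\infty$, $\alpha<\alpha_0$ and $\nu=\alpha-1/p>0$. The Besov ball $B^\alpha_{p,q}(M)$ consists of the functions whose coefficients $f_{jl}$ satisfy

$$\Big\|\Big(2^{j(\nu+1/2)}\|f_{j\cdot}\|_{\ell^p}\Big)_j\Big\|_{\ell^q}\le M. \tag{3}$$

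This norm is equivalent to the usual Besov norm (Meyer (1992)).

## 3. Minimax Risk and the Cost of Adaptation

Let $F$ and $G$ be convex, and let $D\ge1$ be an integer. For $f\in F$ and $g\in G$ define

$$\Delta_D^2(f,g)=\sum_{m=0}^{D-1}\ \inf_{f'\in F}\big\|g-f-(2^m-1)(f'-f)\big\|^2 .$$

The $m$th term is the squared distance from $g$ to the dilation of $F$ about $f$ by the factor $2^m-1$. Sums of this kind are familiar from real interpolation (Bergh and Löfström (1976)). The *dilation modulus* is

$$\Omega_D(\epsilon,F,G)=\sup\{|Tg-Tf|:\ f\in F,\ g\in G,\ \Delta_D(f,g)\le\epsilon\}.$$

It is nonincreasing in $D$. The case $D=1$ is the between-class modulus of Cai and Low (2005), and $\omega(\epsilon,F)=\Omega_1(\epsilon,F,F)$ is the modulus of Donoho and Liu (1991).

Let $F_1,\dots,F_k$ be convex subsets of $L^2[0,1]$ with $F_i\cap F_j\ne\emptyset$ for all $i,j$. They need not be nested, symmetric, closed or bounded. Let $0<a_1\le\dots\le a_k$ be target risks. The extent to which they can be met simultaneously is measured by

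$$R^*=\inf_{\hat T}\ \max_{j}\ \frac{R(\hat T,F_j)}{a_j}.$$

For $i\le j$ put $L_{ij}=1+\log(a_j/a_i)$ and $D_{ij}=\lceil\min(L_{ij},\kappa)\rceil$, and define

$$\Gamma=\max_{i\le j}\ \frac1{a_j}\,\Omega_{D_{ij}}\Big(\sqrt{L_{ij}/n},\ F_i,\ F_j\Big).$$

**Theorem 1.** (Lower Bound) *For any finite collection of pairwise intersecting convex classes, $R^*\ge10^{-4}\,\Gamma$.*

**Theorem 2.** (Upper Bound) *For any $k$ pairwise intersecting convex classes, $R^*\le C_rk^2\,\Gamma$, where $C_r$ depends only on $r$. The operations* (a)–(c) *suffice for this bound.*

The two theorems together settle when adaptation is free.

**Corollary 1.** *The minimax risk over a convex class $F$ is of order $\omega(n^{-1/2},F)$, uniformly in $\tau\in[0,1]$. Let $k$ be fixed, and suppose that the numbers $a_j=\omega(n^{-1/2},F_j)$ are positive, finite and labeled in increasing order. Then one sequence of estimators attains all $k$ minimax rates if and only if $\Gamma$ stays bounded as $n\to\infty$.*

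**Remark.** The order of the minimax risk over one class is the classical one. Any gain from the choice of measurement therefore concerns adaptation. For $\tau=1$ all the $D_{ij}$ equal one, and the estimator of Theorem 2 uses homodyne data only. For $\tau=0$, $F_1=\{f\}$ and $f\in F_2$, we have $\Delta_D^2=D\|g-f\|^2$ and $D_{12}\ge L_{12}$. Hence $\Gamma=\omega(n^{-1/2},F_2)/a_2$, however small $a_1$ is. In a pure state, superefficiency at one function is free, in contrast to Theorem 4 of Cai (2003).

The dependence on $k$ in Theorem 2 cannot be removed, although we do not determine its exact order.

**Theorem 3.** *Let $\tau=0$ and $k\ge2$. There are nested, symmetric, convex classes $F_1\subset\dots\subset F_k$ in a three-dimensional space, a linear functional, and targets $a_j$, such that $\Gamma\le19$ and $R^*\ge(\sqrt{k-1}-2)/4$.*

By Theorem 2, any two of these targets can be met together up to a factor depending only on $r$. The obstruction appears only when many classes are considered at once.

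## 4. Adaptation over Besov Classes

### 4.1. Scales of solid classes

Fix an orthonormal basis, and denote the coefficients of $f$ by $f_i$. A class $F$ is *solid* if $f\in F$ and $|g_i|\le|f_i|$ for all $i$ imply $g\in F$. Besov balls are solid in the wavelet basis. For nested solid classes the answer simplifies, and the number of classes plays no role.

**Theorem 4.** *Let $\mathcal F$ be a family of nonempty solid convex classes, totally ordered by inclusion. Suppose that $Tf=\sum_it_if_i$, with absolute convergence on each class. Let the targets $a(F)$ be bounded above, with $a_*=\inf_Fa(F)>0$, and put $\Lambda(F)=1+\kappa^{-1}\log(a(F)/a_*)$. Then*

$$\inf_{\hat T}\ \sup_{F\in\mathcal F}\frac{R(\hat T,F)}{a(F)}\ \asymp\ \sup_{F\in\mathcal F}\frac{\omega(\sqrt{\Lambda(F)/n},\ F)}{a(F)},$$

*with constants depending only on $r$.*

### 4.2. The cost of thermal noise

Let $t_0\in(0,1)$, let $s\ge0$ be an integer, and take $Tf=f^{(s)}(t_0)$.

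**Theorem 5.** *Put $\Lambda_n=1+(\log n)/\kappa$.*

(i) *There are estimators $\hat T_n$, not depending on $(\alpha,p,q,M)$, such that for every Besov ball with $\nu>s$,*

$$R(\hat T_n,B^\alpha_{p,q}(M))=O\big((\Lambda_n/n)^{\frac{\nu-s}{1+2\nu}}\big).$$

(ii) *Let $\nu>s$. If $R(\hat T_n,\{0\})=O(n^{-\varrho})$ for some $\varrho>(\nu-s)/(1+2\nu)$, then*

$$\liminf_{n\to\infty}\ (n/\Lambda_n)^{\frac{\nu-s}{1+2\nu}}\,R(\hat T_n,B^\alpha_{p,q}(M))>0.$$

Part (ii) applies to every estimator that is rate-optimal over a ball with a larger value of $\nu$. Thus adaptation between two values of $\nu$ is free if and only if $\tau=O(n^{-c})$ for some $c>0$. For fixed $\tau>0$, the adaptive rates of Cai (2003) cannot be improved by any measurement.

### 4.3. When the logarithm survives in a pure state

Take $Tf=f(t_0)$. Suppose that we want the parametric rate whenever $f(t_0)=0$ and the Besov norm of $f$ is at most $\delta$.

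**Theorem 6.** *Let $G=B^\alpha_{p,q}(1)$, $\delta=\delta_n\in(0,1]$ and $F=\{f\in\delta G:f(t_0)=0\}$. Put*

$$\Lambda_n'=1+\frac{\log n}{\min\{\kappa,\ \log(e/\delta)\}}.$$

*There are estimators with $R(\hat T_n,F)=O(n^{-1/2})$ and $R(\hat T_n,G)=O((\Lambda'_n/n)^{\nu/(1+2\nu)})$. Conversely, $R(\hat T_n,F)=O(n^{-1/2})$ implies*

$$\liminf_{n\to\infty}\ (n/\Lambda_n')^{\frac\nu{1+2\nu}}\,R(\hat T_n,G)>0.$$

For fixed $\delta$, the full logarithm is unavoidable even at $\tau=0$. As $\delta_n$ varies, every order of $\Lambda_n'$ between $1$ and $\log n$ occurs in the pure state model.

## 5. A Constrained Risk Inequality and an Oracle Inequality

The next result takes the place of the inequality of Brown and Low (1996) and its $\ell^r$ version in Cai (2003). The constraint is imposed along an arc.

**Theorem 7.** (Constrained Risk Inequality) *Let $D\ge1$, let $P(y)=\sum_{m=0}^Dc_my^m$ have real coefficients $c_m\in L^2[0,1]$, and put*

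$$\mathcal E=n\sum_{m=1}^D\Big\|\sum_{l=m}^Dc_l\Big\|^2 .$$

*Let $A$ be an event determined by the outcome of any measurement. Suppose that, for some $B\ge0$, its probability is at most $e^{-B}$ under every signal $P(y)$ with $0\le y\le1/8$. Then, for $g=P(1)$,*

$$P_g(A)\le\exp\Big\{-\frac1D\Big(\frac B6-15\,\mathcal E\Big)\Big\}. \tag{4}$$

To obtain a risk bound, take $A=\{|\hat T-t|\ge\gamma/2\}$ with $\gamma=|Tg-t|$. A small risk about the value $t$ on the arc gives $B$ by Markov's inequality, and then $E_g|\hat T-Tg|^r\ge(\gamma/2)^r(1-P_g(A))$.

The proof uses the two-constants argument of potential theory (Ransford (1995)). Complex analysis has been used to bound moduli of continuity in classical problems, for example by Polyanskiy, Suresh and Wu (2017).

For solid classes we use an oracle inequality of the type introduced by Donoho and Johnstone (1994) and extended to $\ell^r$ risk by Cai (2003). Here a photon count decides whether a coefficient is kept.

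**Theorem 8.** (Oracle Inequality) *Let $Y$ and $N$ be the homodyne outcome and the photon count from two independent copies of one mode with amplitude $\beta\in\mathbb R$. Let $K\ge r/2$ be an integer and $\hat\beta=Y\,I(N\ge K)$. Then*

$$E|\hat\beta-\beta|^r\le C_r\big\{\min(|\beta|,\sqrt K)^r+e^{-\kappa K/2}\big\}.$$

## 6. Proofs

We begin with Theorems 7 and 8 and then prove Theorems 1–6 in order. The letters $c$ and $C$ denote positive constants whose values may change. They depend only on $r$, except in the statements about Besov balls, where they may also depend on the fixed parameters of the problem. Replacing $f$ by $\sqrt nf$ and $T$ by $T/\sqrt n$ allows us to take $n=1$ whenever convenient.

### 6.1. Preparatory results

Suppose that $F$ and $G$ are convex and have a common point. Contract $f$, $g$ and the points $f'$ toward it by a common factor. They remain in their classes, and all their differences are multiplied by that factor. Consequently

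$$\Omega_D(x\epsilon,F,G)\le x\,\Omega_D(\epsilon,F,G),\qquad x\ge1. \tag{5}$$

**Lemma 1.** *Let $\pi(\theta)$ be the probability of a fixed event under $\rho_\theta$, and let $\theta,w\in\mathbb R^d$.*

(i) *There is an operator $0\le\Pi\le I$, not depending on $\theta$, with $\pi(\theta)=\langle\theta|\Pi|\theta\rangle$.*

(ii) $\sqrt{\pi(\theta+w)}\le\sqrt{\pi(\theta)}+\|w\|$.

(iii) *If $\tau>0$, then $\pi(\theta+w)\le\sqrt{\pi(\theta)}\,\exp(\|w\|^2/\tau)$.*

**Proof.** Let $\Pi_0$ be the operator of the event. The unitary displacement operator $W(\xi)$ maps $|\theta\rangle$ to $|\theta+\xi\rangle$, up to a phase. So (i) holds with $\Pi=E\,W(\xi)^*\Pi_0W(\xi)$.

Part (ii) follows from (i), since the squared distance between $|\theta+w\rangle$ and $|\theta\rangle$ is $2-2e^{-\|w\|^2/2}\le\|w\|^2$.

For (iii), note that $\pi(\theta)$ is the expectation of a $[0,1]$-valued function of $\theta+\xi$. The likelihood ratio of $\xi+w$ with respect to $\xi$ has second moment $\exp(2\|w\|^2/\tau)$. Apply the Cauchy–Schwarz inequality. ∎

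The next lemma adapts the duality argument behind affine minimax estimation (Donoho (1994)).

**Lemma 2.** *Let $F$ and $G$ be intersecting convex classes with $\Omega_D(\epsilon,F,G)\le b$, where $b,\epsilon>0$. There are $u_0,\dots,u_{D-1}\in L^2[0,1]$ with $\sum\|u_m\|^2\le b^2/\epsilon^2$ such that, for all $g\in G$ and $f,f_0,\dots,f_{D-1}\in F$,*

$$Tg-Tf\le b+\sum_{m=0}^{D-1}\big\langle u_m,\ g-f-(2^m-1)(f_m-f)\big\rangle. \tag{6}$$

**Proof.** Consider the pairs $(x,t)\in(L^2)^D\times\mathbb R$ of the form $x_m=g-f-(2^m-1)(f_m-f)$, $t=Tg-Tf$. They form a convex set $\mathcal C$ containing the origin. This set is disjoint from the open convex set $\{\|x\|<\epsilon,\ t>b\}$.

By the separation theorem there is $(u,\lambda)\ne0$, with $\lambda\ge0$, such that

$$\lambda t-\langle u,x\rangle\le\lambda b-\epsilon\|u\|\quad\text{on }\mathcal C.$$

Evaluation at the origin gives $\epsilon\|u\|\le\lambda b$. Hence $\lambda>0$, and we may take $\lambda=1$. ∎

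Take $D=1$ and $G=F$, and exchange $f$ and $g$. This shows that if $\omega(\epsilon,F)\le b$, then for some $u$,

$$\|u\|\le b/\epsilon\quad\text{and}\quad|T(g-f)-\langle u,g-f\rangle|\le b\ \text{ for all }f,g\in F. \tag{7}$$

The main step in the upper bound is a statistic that rarely exceeds $T$ on $F$ and is not much smaller than $T$ on $G$. Cai and Low (2005) use affine statistics for this purpose. Here a photon count is added.

**Lemma 3.** *Let $n=1$, $L\ge1$ and $D=\lceil\min(L,\kappa)\rceil$. Let $F$ and $G$ be intersecting convex classes with $\Omega_D(\sqrt L,F,G)\le b$, where $b>0$. From two copies of the state one can obtain a statistic $U$ such that*

$$\sup_{f\in F}E_f(U-Tf)_+^r\le Cb^re^{-rL},\qquad\sup_{g\in G}E_g(Tg-U)_+^r\le Cb^r .$$

**Proof.** Rescale $T$ so that $b=1$. Take $u_m$ from Lemma 2, so that $\sum\|u_m\|^2\le1/L$. Let $\sum'$ denote summation over $10\le m<D$; this range may be empty. Put

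$$u=\sum_{m<\min(10,D)}u_m,\qquad v={\sum}'u_m .$$

Then $\|u\|^2\le10/L$.

*Step 1: an affine minorant of $T$ on $F$.* For $10\le m<D$ define $\phi_m(h)=\sup_{f'\in F}\langle u_m,f'-h\rangle$. This is finite by (6) and nonnegative on $F$. Moreover $\langle u_m,g-f\rangle=\phi_m(f)-\phi_m(g)$. Put $\Phi=\sum'2^{m-1}\phi_m$.

In (6), take $f_m=f$ for $m<10$ and optimize over the other $f_m$. Since $2^m-2\ge2^{m-1}$ for $m\ge10$, we obtain

$$Tg-\langle u,g\rangle+{\sum}'\phi_m(g)-1\ \le\ Tf-\langle u,f\rangle-\Phi(f).$$

Let $c_0$ be the infimum of the right side over $F$, which is finite. Put $\ell(h)=\langle u,h\rangle+c_0$ and $\sigma(f)=Tf-\ell(f)$. Then $\sigma\ge\Phi\ge0$ on $F$.

Choose $f_*\in F$ with $\Phi(f_*)\le\inf_F\Phi+1$. For $f\in F$ we have $|\langle u_m,f-f_*\rangle|\le\phi_m(f)+\phi_m(f_*)$. Therefore

$$2^{m-1}|\langle u_m,f-f_*\rangle|\le2\sigma(f)+1,\qquad f\in F,\ \ 10\le m<D. \tag{8}$$

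Since $-\phi_m(g)\le\langle u_m,g-f_*\rangle$, we also have

$$Tg\le\ell(g)+1+\langle v,g-f_*\rangle,\qquad g\in G. \tag{9}$$

*Step 2: the counting statistic.* Let $V$ be the span of the $u_m$. On $V$ define

$$Q=\frac L4\,{\sum}'\,2^m\,u_m\otimes u_m,$$

and denote its eigenvalues by $\lambda_i$. We have $\operatorname{tr}Q\le2^{D-1}/4$ and $D-1<\min(L,\kappa)$. Hence

$$\tau\operatorname{tr}Q\le\frac{1+\tau}4\le\frac12,\qquad\log(1+\lambda_i)\le L. \tag{10}$$

Shift the first copy by $-P_Vf_*$, so that its amplitude under a signal $h$ is $\theta=P_V(h-f_*)$. Count photons in an eigenbasis of $Q$, and set

$$S=\sum_iN_i\log(1+\lambda_i),\qquad Z=7\sqrt{S/L}.$$

*Step 3: $Z$ is small on $F$.* By (2) and (10), $Ee^S\le2\exp(2\langle\theta,Q\theta\rangle)$. Under $f\in F$, inequality (8) gives

$$\langle\theta,Q\theta\rangle\le2^{-9}L\,(2\sigma(f)+1)^2 .$$

Thus $S/L\le2^{-8}(2\sigma(f)+1)^2+t^2$ outside an event of probability at most $2e^{-Lt^2}$. It follows that

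$$P_f\big(Z>\sigma(f)+\tfrac12+7t\big)\le2e^{-Lt^2},\qquad t\ge0. \tag{11}$$

*Step 4: $Z$ dominates $\langle v,\theta\rangle$.* For any $\theta$, put

$$\mu=\sum_i\theta_i^2\log(1+\lambda_i)=\int_1^\infty\big\langle\theta,\,Q(Q+t)^{-1}\theta\big\rangle\,\frac{dt}t .$$

The operator $Q(Q+t)^{-1}=I-t(Q+t)^{-1}$ is monotone in $Q$. On the interval $2^{(m-1)/2}\le t\le2^{m/2}$, replace $Q$ by its $m$th summand. This gives

$$\big\langle\theta,\,Q(Q+t)^{-1}\theta\big\rangle\ \ge\ \frac{\langle u_m,\theta\rangle^2}{\|u_m\|^2+4\cdot2^{-m/2}/L}.$$

The denominators have sum at most $2/L$ over $10\le m<D$. Integrating, and applying the Cauchy–Schwarz inequality, we get

$$\mu\ge\frac{\log2}{4}\,L\langle v,\theta\rangle^2\ge\frac L6\langle v,\theta\rangle^2 .$$

Let $y_i=1-(1+\lambda_i)^{-1/L}$. By (10), $y_i\ge\log(1+\lambda_i)/(2L)$. Formula (2) with $\lambda=-y_i$ now gives

$$Ee^{-S/L}\le\exp\Big(-\frac12\sum_iy_i\theta_i^2\Big)\le e^{-\mu/(4L)}\le e^{-x^2/24},\qquad x=|\langle v,\theta\rangle|.$$

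Hence $P(Z<x)\le e^{x^2/49-x^2/24}\le e^{-x^2/49}$. Uniformly in $\theta$, therefore,

$$E(\langle v,\theta\rangle-Z)_+^r\le C. \tag{12}$$

*Step 5: the statistic $U$.* Homodyne detection of the second copy gives a normal variable $\hat\ell$ with mean $\ell(h)$ and variance at most $10/L$. Put

$$U=\hat\ell+Z-\tfrac12-12\sqrt r .$$

We have $P(\hat\ell-\ell(h)>5t)\le e^{-Lt^2}$. Together with (11), this gives for $f\in F$ and $t\ge0$

$$P_f(U-Tf>12t)\le3e^{-L(t+\sqrt r)^2}\le3e^{-rL}e^{-t^2}.$$

The first assertion follows by integration. The second follows from (9) and (12). ∎

Finally we recall the modulus of a Besov ball for $Tf=f^{(s)}(t_0)$, where $\nu>s$:

$$\omega(\epsilon,B^\alpha_{p,q}(M))\asymp\epsilon^{2(\nu-s)/(1+2\nu)},\qquad\epsilon\to0. \tag{13}$$

At each level, a bounded number of wavelets contribute to $T$, and $|T\psi_{jl}|\le C2^{j(s+1/2)}$. By (3), the modulus is at most $C\sum_j2^{j(s+1/2)}\min(\epsilon,2^{-j(\nu+1/2)})$, which gives the upper bound.

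For the lower bound, take a smooth compactly supported $\varphi$ with $\varphi^{(s)}(0)=1$, and let

$$g_w(t)=c\,w^\nu\varphi\big((t-t_0)/w\big). \tag{14}$$

Compressing a function by a factor $w<1$ multiplies its Besov norm by at most $Cw^{-\nu}$ (Cai (2003), Lemma 1). So $g_w$ lies in the ball for a suitable $c$ and all small $w$. Also $\|g_w\|$ is a constant multiple of $w^{\nu+1/2}$, and $Tg_w=cw^{\nu-s}$.

### 6.2. Proof of the main results

**Proof of Theorem 7.** Take $n=1$. Projection on $V$ does not increase $\mathcal E$, so we may assume that $c_m\in\mathbb R^d$. Let $\Pi$ and $\pi$ be as in Lemma 1(i) for the event $A$. Put $x_0=e^{-1/D}$, and for $z\in\mathbb C$ define

$$p(z)=P(z/x_0),\qquad u(z)=\log\|\Pi^{1/2}\Psi(p(z))\|^2 .$$

If $u\equiv-\infty$ there is nothing to prove. Otherwise $u$ is subharmonic, being the logarithm of the squared norm of a holomorphic function. We have $u\le\|p\|^2$ everywhere, and $u(x)=\|p(x)\|^2+\log\pi(p(x))$ for real $x$.

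Let $H$ be the harmonic function in the unit disc with boundary values $\|p\|^2$. Since $\|p\|^2$ is subharmonic, $\|p\|^2\le H$. Thus $u-H\le0$ in the closed disc. On the segment $J=[0,1/22]$ we have $x/x_0\le e/22<1/8$, and so $u-H\le-B$ there.

Consider the Green potential

$$\mathcal G(z)=22\int_J\log\Big|\frac{1-xz}{z-x}\Big|\,dx .$$

It is continuous in the closed disc, harmonic off $J$, and zero on the unit circle. It is at most $\log2+1+\log44<6$. For $x\in J$ we have $(1-xx_0)/(x_0-x)\ge1/x_0$, so $\mathcal G(x_0)\ge1/D$. The maximum principle, applied to $u-H+B\mathcal G/6$ on the disc with $J$ removed, gives

$$u(x_0)-H(x_0)\le-\frac B{6D}. \tag{15}$$

Write $b_m=\sum_{l\ge m}c_l$. Then

$$\frac{p(z)-p(x_0)}{z-x_0}=\sum_{m=1}^Db_m\,x_0^{-m}z^{m-1}.$$

By the Poisson formula and Parseval's identity,

$$
\begin{aligned}
H(x_0)-\|p(x_0)\|^2&=\int_0^{2\pi}\|p(e^{it})-p(x_0)\|^2\,\frac{1-x_0^2}{|e^{it}-x_0|^2}\,\frac{dt}{2\pi}\\
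&=(1-x_0^2)\sum_{m=1}^Dx_0^{-2m}\|b_m\|^2\ \le\ \frac{2e^2}D\,\mathcal E .
\end{aligned}
$$

Add this to (15). Since $p(x_0)=P(1)$ and $2e^2<15$, we obtain (4). ∎

**Proof of Theorem 8.** By independence, the risk is at most $|\beta|^rP(N<K)+CP(N\ge K)$.

Formula (2) with $\lambda=-1/2$ gives $P(N<K)\le2^Ke^{-\beta^2/3}$. This is at most $e^{-\beta^2/6}$ when $\beta^2\ge6K$. So the first term is at most $C\min(|\beta|,\sqrt K)^r$ for every $\beta$.

The same bound holds for the second term when $|\beta|\ge1/2$. Otherwise put $w=\max(\beta^2,\tau)$. If $w=0$, then $N=0$. If $w>0$, formula (2) with $\lambda=1/(2w)$ gives

$$P(N\ge K)\le2e\,\big(1+\tfrac1{2w}\big)^{-K}.$$

When $w=\beta^2$ this is at most $2e(2\beta^2)^{r/2}$. When $w=\tau$ it is at most $2e\cdot e^{-\kappa K/2}$, because $(1+\frac1{2\tau})^2\ge e^\kappa$. ∎

**Proof of Theorem 1.** Take $n=1$. The numbers $L_{ij}$ are unchanged when all targets are multiplied by a constant. It therefore suffices to show that $\Gamma\le10^4$ whenever some $\hat T$ satisfies $R(\hat T,F_j)\le a_j$ for all $j$.

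*One class.* Let $f,g\in F_j$ with $\|g-f\|\le1/4$, and put $\gamma=|Tg-Tf|$. Suppose that $\gamma\ge8a_j$. Then the event $\{|\hat T-Tf|\ge\gamma/2\}$ has probability at most $1/4$ under $f$ and at least $3/4$ under $g$. This contradicts Lemma 1(ii). By (5),

$$\omega(1,F_j)\le32a_j. \tag{16}$$

*Two classes.* Fix $i<j$, and write $F,G,a,b,L,D$ for $F_i,F_j,a_i,a_j,L_{ij},D_{ij}$. Thus $a=be^{1-L}$.

Take a pair in $F\times G$ with $\Delta_D^2\le L$. Choose points of $F$ for which the sum defining $\Delta_D^2$ is at most $4L$. Contract all these points toward a point of $F\cap G$ by the factor $1/60$. We obtain $f,f_m\in F$ and $g\in G$ such that, with $h=g-f$ and $d_m=(2^m-1)(f_m-f)$,

$$\sum_{m=0}^{D-1}\|h-d_m\|^2\le\frac L{900}. \tag{17}$$

Put $\gamma=|Th|$. We show that $\gamma\le162b$. The original pair then has a gap of at most $9720b$, as required. We may assume that $\gamma\ge70b$.

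Note that $d_0=0$, and set $d_D=h$. Define

$$P(y)=f+\sum_{m=1}^D(d_m-d_{m-1})y^m=f^y+y^Dh,\qquad f^y=f+(1-y)\sum_{m=1}^{D-1}y^md_m .$$

Then $P(1)=g$, and the quantity $\mathcal E$ of Theorem 7 is the left side of (17).

Let $0\le y\le1/8$. The weights $(1-y)y^m(2^m-1)$ are nonnegative and have sum at most $1/3$, so $f^y\in F$. By (17), $\|h\|\le\sqrt L/30$ and $\|d_m\|\le\sqrt L/15$, so $\|f^y-f\|\le\sqrt L$. From (5) and (16),

$$|Tf^y-Tf|\le32a\sqrt L\le32b .$$

Let $A=\{|\hat T-Tf|\ge\gamma/2\}$. On $A$ we have $|\hat T-Tf^y|\ge3b$. Hence $P_{f^y}(A)\le a/(3b)\le e^{-L}$.

The signal $P(y)$ is within distance $8^{-D}\sqrt L/30$ of $f^y$. We bound the probability of $A$ under $P(y)$ in two cases.

- If $D\ge L$, Lemma 1(ii) gives the bound $(e^{-L/2}+e^{-L}/30)^2\le e^{-L/4}$.
- If $D<L$, then $D\ge\kappa$ and $64^{-D}\le e^{-\kappa}\le\tau$. Lemma 1(iii) gives the bound $e^{-L/2+L/900}\le e^{-L/4}$.

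Apply Theorem 7 with $B=L/4$. Since $D\le2L$,

$$P_g(A)\le\exp\Big\{-\frac LD\Big(\frac1{24}-\frac1{60}\Big)\Big\}\le e^{-1/80}.$$

Off $A$ we have $|\hat T-Tg|\ge\gamma/2$. Therefore $b\ge(\gamma/2)(1-e^{-1/80})\ge\gamma/162$. ∎

**Proof of Theorem 2.** Assume that $\Gamma<\infty$, and fix $\Gamma'>\Gamma$. Split the state into $2k^2$ copies, and rescale so that each has $n=1$. Put $b_j=\sqrt2\,k\,\Gamma'a_j$. By (5),

$$\Omega_{D_{ij}}(\sqrt{L_{ij}},F_i,F_j)\le b_j,\qquad i\le j .$$

By (7), homodyne detection of one copy gives an affine estimator $X_{jj}$ with $R(X_{jj},F_j)\le Cb_j$.

For each pair $i<j$, use four more copies to apply Lemma 3 to $T$ and to $-T$. Call the two resulting statistics $U$ and $-W$. Define $X_{ij}=X_{ji}$ as follows.

- If $U\le W$, it is the point of $[U,W]$ nearest to $X_{ii}$.
- If $U>W$, it is the point of $[W,U]$ nearest to $X_{jj}$.

In both cases, for every real $t$,

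$$
\begin{aligned}
|X_{ij}-t|&\le|X_{ii}-t|+(U-t)_++(t-W)_+,\\
|X_{ij}-t|&\le|X_{jj}-t|+(t-U)_++(W-t)_+ .
\end{aligned}
$$

Use the first inequality on $F_i$ and the second on $F_j$. Since $b_je^{-L_{ij}}\le b_i$, Lemma 3 yields $R(X_{ij},F_i)\le Cb_i$ and $R(X_{ij},F_j)\le Cb_j$.

We combine these estimators by a max–min rule, similar to that of Juditsky and Nemirovski (2020):

$$\hat T=\max_i\min_jX_{ij}.$$

For every $l$ we have $\min_jX_{lj}\le\hat T\le\max_iX_{il}$. Hence $|\hat T-Tf|\le\max_j|X_{lj}-Tf|$, and $R(\hat T,F_l)\le Ckb_l\le Ck^2\Gamma'a_l$. The number of copies used is $k+2k(k-1)\le2k^2$. Let $\Gamma'$ decrease to $\Gamma$. ∎

**Proof of Theorem 3.** Take $n=1$ and $N=k-1$, and write points as $(x,y)\in\mathbb R^2\times\mathbb R$. Choose pairwise nonparallel unit vectors $w_0,\dots,w_N\in\mathbb R^2$ such that the line $\mathbb Rw_0$ makes an angle of at least $\pi/4$ with each other line $\mathbb Rw_i$. For small $\epsilon>0$ let $\epsilon_N=\epsilon$ and $\epsilon_{i-1}=\epsilon_i^{2N}$. Define $T(x,y)=y/\epsilon$ and

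$$
\begin{aligned}
F_i&=\{(tw_i+x,\,0):\ |t|\le\epsilon_i,\ \|x\|\le2\epsilon_{i-1}\},& a_i&=\epsilon_{i-1},\quad 1\le i\le N,\\
F_k&=\{(x,y):\ \|x-(y/\epsilon)w_0\|\le1\},& a_k&=1 .
\end{aligned}
$$

These classes are symmetric and convex, and they are nested when $\epsilon$ is small.

*The bound on $\Gamma$.* The functional vanishes on $F_1,\dots,F_N$, and $\omega(1,F_k)\le3$. It remains to consider the pairs $(i,k)$.

For $m<D_{ik}$ we have $2^m\le e/\epsilon_{i-1}$. So each dilation of $F_i$ that occurs in $\Delta_{D_{ik}}$ lies within distance $4e<11$ of $\mathbb Rw_i\times\{0\}$. Since $D_{ik}\ge L_{ik}$, any $g$ with $\Delta^2_{D_{ik}}(f,g)\le L_{ik}$ is within distance one of some such dilation. If $g\in F_k$, it follows that $(Tg)w_0$ is within distance $13$ of $\mathbb Rw_i$. Thus $|Tg|\le13\sqrt2$, and $\Gamma\le19$.

*The bound on $R^*$.* It suffices to consider estimators with $R(\hat T,F_i)\le\sqrt k\,a_i$ for all $i\le N$. Enlarge $V$, if necessary, to contain our three-dimensional space. Let $\Pi$ be the operator of the event $\{|\hat T|\ge1\}$. By Markov's inequality,

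$$\|\Pi^{1/2}\Psi(tw_i)\|=O(\epsilon_i^N),\qquad|t|\le\epsilon_i .$$

Here and below the constants may depend on $k$ and the $w_i$, but not on the estimator.

For $l<N$, the $l$th derivative of $t\mapsto\Psi(tw_i)$ at zero is $\sqrt{l!}\,w_i^{\otimes l}$. The $l$th difference quotient with step $\epsilon_i/N$ approximates it with error $O(\epsilon_i)$. Therefore $\|\Pi^{1/2}w_i^{\otimes l}\|=O(\epsilon)$.

By the Vandermonde determinant, $w_1^{\otimes l},\dots,w_N^{\otimes l}$ span the symmetric tensors of order $l$ over $\mathbb C^2$ for each $l<N$. So $\Pi^{1/2}$ has norm $O(\epsilon)$ on the states of the two $x$ modes with fewer than $N$ photons.

Let $\gamma=\sqrt N/2$ and $g=(\gamma w_0,\epsilon\gamma)\in F_k$. Under $(\gamma w_0,0)$ the photon number has mean $N/4$, so it is at least $N$ with probability at most $1/4$. With Lemma 1(ii), this gives

$$P_g(|\hat T|\ge1)^{1/2}\le\tfrac12+O(\epsilon).$$

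For small $\epsilon$ the probability is at most $1/2$. Since $Tg=\gamma$, the risk at $g$ is at least $(\gamma-1)/2$. ∎

**Proof of Theorem 4.** *Lower bound.* Every class is symmetric and contains zero. So an estimator with $R(\hat T,F)\le x\,a(F)$ for all $F$ has risk at most $xa_*$ at zero.

Apply Theorem 1 to $\{0\}$ and $F$, with targets $a_*$ and $a(F)$. Write $L=L_{12}$ and $D=D_{12}$. Since $\Delta_D^2(0,g)=D\|g\|^2$,

$$\Omega_D\big(\sqrt{L/n},\{0\},F\big)=\tfrac12\,\omega\big(2\sqrt{L/(Dn)},F\big).$$

We have $D\le2L$ and $D\le3\kappa$, so $\Lambda(F)\le1+L/\kappa\le5L/D$. The lower bound follows from (5).

*Upper bound.* Split the state in two and rescale. We may then assume that each copy has $n=1$, that $a_*=1$, and that $\omega(\sqrt{\Lambda(F)},F)\le a(F)$ for all $F$.

Choose $J$ with $a(F)<2^{J+1}$ for all $F$. For $0\le j\le J$, let $G_j$ be the union of the classes with $a(F)<2^{j+1}$, and put $\Lambda_j=1+j/\kappa$. Each $G_j$ is solid and convex, because the family is totally ordered.

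If $2^i\le a(F)<2^{i+1}$ and $i\le j$, then $\Lambda(F)\ge\Lambda_i/2$ and $\Lambda_j/\Lambda_i\le4^{j-i}$. Any two points of $G_j$ lie in one such class. So (5) gives $\omega(\sqrt{\Lambda_j},G_j)\le3\cdot2^j$.

Take the vector $u^j$ given by (7) for $G_j$. By solidity we may change the signs of the coefficients of $f$, and hence

$$\sum_i|t_i-u_i^j|\,|f_i|\le3\cdot2^j,\qquad f\in G_j .$$

Let $S_j=\{i:|u_i^j|>|t_i|/2\}$. Then

$$\Big(\sum_{i\in S_j}t_i^2\Big)^{1/2}\le\frac{6\cdot2^j}{\sqrt{\Lambda_j}},\qquad\sup_{f\in G_j}\sum_{i\notin S_j}|t_if_i|\le6\cdot2^j. \tag{18}$$

Let $v_j$ be the restriction of $(t_i)$ to $S_j\setminus(S_0\cup\dots\cup S_{j-1})$, and discard those that vanish. These vectors are orthogonal. Estimate $\beta_j=\langle v_j,f\rangle/\|v_j\|$ as in Theorem 8 with $K_j=\lceil2r\Lambda_j\rceil$, and put $\hat T=\sum_j\|v_j\|\hat\beta_j$. Note that $e^{-\kappa K_j/(2r)}\le e^{-j}$.

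For $f\in G_j$, Minkowski's inequality and Theorem 8 bound $(E_f|\hat T-Tf|^r)^{1/r}$ by

$$C\sum_{l\le j}\|v_l\|\sqrt{K_l}+C\sum_{i\notin S_j}|t_if_i|+C\sum_{l\le J}\|v_l\|e^{-l}.$$

By (18) this is at most $C2^j$. Choosing $j$ with $2^j\le a(F)<2^{j+1}$ gives $R(\hat T,F)\le Ca(F)$. ∎

**Proof of Theorem 5.** (i) Split the state in two. Estimate each wavelet coefficient with $2^j\le n$ as in Theorem 8, with $K=\lceil2r(s+1)\Lambda_n\rceil$. Estimate the other coefficients by zero, and apply $T$ to the resulting series. By Minkowski's inequality and (3), the risk over the ball is at most a constant times

$$\sum_j2^{j(s+\frac12)}\min\Big(2^{-j(\nu+\frac12)},\sqrt{\Lambda_n/n}\Big)+\sum_{2^j\le n}2^{j(s+\frac12)}n^{-s-\frac32}+\sum_{2^j>n}2^{-j(\nu-s)}.$$

The first sum has the stated order. The other two are $O(n^{-1})$ and $O(n^{-(\nu-s)})$.

(ii) Let $b_n$ be the risk over the ball, which we may assume finite. By Corollary 1 and (13), $b_n\ge cn^{-(\nu-s)/(1+2\nu)}$. Apply the lower bound of Theorem 4 to $\{0\}$ and the ball, with targets $Cn^{-\varrho}$ and $b_n$. For large $n$, the logarithm of their ratio is at least $c\log n$. So the value of $\Lambda$ for the ball is at least $c\Lambda_n$, and (13) completes the proof. ∎

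**Proof of Theorem 6.** Put $D'=\min\{D,\log(e/\delta)\}$. We claim that, for small $\epsilon$ and uniformly in $D$ and $\delta$,

$$\Omega_D(\epsilon,F,G)\asymp(\epsilon^2/D')^{\nu/(1+2\nu)}. \tag{19}$$

For the upper bound, let $\Delta_D(f,g)\le\epsilon$. At least $D'/2$ indices $m<D$ satisfy $2^m\delta\le1$. For one of them and some $f'\in F$, the function

$$h=g-f-(2^m-1)(f'-f)$$

has $\|h\|\le2\epsilon/\sqrt{D'}$. It lies in $4G$, and $Th=Tg-Tf$ because $T$ vanishes on $F$. Now apply (13).

For the lower bound, take $f=0$ and $g=g_w$ from (14), with $s=0$. For $x\ge1$, the function $g_w-x\,g_{wx^{-1/\nu}}$ vanishes at $t_0$ and lies in $2xG$. Its squared distance from $g_w$ is $x^{-1/\nu}\|g_w\|^2$. It belongs to $(2^m-1)F$ when $x=\delta(2^m-1)/2$.

Use this function for those $m$ for which $x\ge1$, and the zero function for the others. There are at most $C\log(e/\delta)$ indices of the second kind, and the remaining terms decrease geometrically. Hence $\Delta_D^2(0,g_w)\le CD'\|g_w\|^2$. Choosing $w$ so that the right side equals $\epsilon^2$ proves (19).

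If $L\asymp\log n$ and $D=\lceil\min(L,\kappa)\rceil$, then $L/D'\asymp\Lambda_n'$. So (19) gives

$$\Omega_D\big(\sqrt{L/n},F,G\big)\asymp(\Lambda_n'/n)^{\nu/(1+2\nu)}. \tag{20}$$

Take $a_1=n^{-1/2}$ and $a_2=(\Lambda_n'/n)^{\nu/(1+2\nu)}$. Then $L_{12}\asymp\log n$. Since $\omega(\cdot,F)=0$, relations (13) and (20) show that $\Gamma$ is bounded. Theorem 2 gives the first assertion.

For the converse, take $a_1=Cn^{-1/2}\ge R(\hat T_n,F)$ and $a_2=R(\hat T_n,G)$. We may assume that $a_2\le1$. By Corollary 1 and (13), $a_2\ge cn^{-\nu/(1+2\nu)}$, so again $L_{12}\asymp\log n$. Theorem 1 and (20) give $a_2\ge c(\Lambda_n'/n)^{\nu/(1+2\nu)}$. ∎
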